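\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ep}{\mathbb{P}}
\newcommand{\RLP}{\mathcal{R}_{L,P}}
\newcommand{\RLPS}{\mathcal{R}_{L,P}^*}
\newcommand{\hatG}{\hat G_n}
\newcommand{\tV}{\tilde V}
\newcommand{\nhs}[1]{\|#1\|_H^2}

\title{An Elementary Proof of the Finite Sample Bound\\ for Censored Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the finite sample bound of Goldberg and Kosorok for support vector machines with right censored data. The proof replaces each observation by a Gaussian density and computes the resulting integral. It does not use Talagrand's inequality, chaining, peeling or Rademacher averages. The rates and numerical coefficients are retained, and the remaining constant is made explicit. Two constants in the original statement need correction, as we show by counterexamples.

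\medskip\noindent
\emph{Keywords:} support vector regression, right censored data, oracle inequality, Wills functional.
\end{abstract}

\section{Introduction}\label{sec:intro}

Failure times in medical studies are often right censored, so the empirical risk of a predictor cannot be computed from the data. \citet{GK}, hereafter GK12, addressed this by applying a support vector machine (SVM) to the uncensored observations, each weighted by the inverse of its estimated probability of being uncensored \citep{Robins94}. Their main result, Theorem~17 in Section~5.2, is a finite sample bound on the excess risk of this method. Their results on consistency, learning rates and misspecification are all derived from it. Our purpose is to prove this bound by elementary means.

The existing proof rests on Chapter~7 of \citet{SC}, hereafter SC08. One divides each excess loss by a regularized excess risk and applies Talagrand's inequality to the supremum of the resulting process. Peeling reduces the mean of the supremum to localized classes, and symmetrization turns these into Rademacher averages. The averages are bounded by Dudley's chaining, with the contraction principle controlling the random diameter. Recent extensions, such as those of \citet{SLS26} and \citet{CF26}, build on the same machinery. We know of no earlier proof that avoids it.

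Here we bound a single exponential moment over the whole reproducing kernel Hilbert space (RKHS). We show that the factor contributed to this moment by one observation can be replaced by a Gaussian density centered at a multiple of $f(Z_i)$. This needs only Jensen's inequality and a split of the real line into two half-lines. After $n$ replacements the loss has disappeared, and what remains is a Gaussian integral, whose value is the square root of a determinant. The entropy assumption bounds the mean of that determinant, and Markov's inequality then gives a Bernstein-type bound for all functions in the RKHS at once.

Several of the ideas have precedents. \citet{LR14}, \citet{LRS15} and \citet{KRV22} localize by a negative quadratic offset, which in their settings comes from curvature of the loss. \citet{GM17} bound the excess risk by a penalized Shtarkov integral, essentially the moment used here; their bounds on such integrals in terms of entropy go through Talagrand's inequality. The closest work is that of \citet{Mourtada23}, who showed that the Gaussian Shtarkov integral, or Wills functional, decreases under contractions, and of \citet{BRS24}, who used this functional to study empirical risk minimization. Our Lemma~\ref{lem:compare} is a one-observation comparison of this type that starts directly from the empirical process. Its reduction to two functions is borrowed from the proof of the contraction principle \citep{LT91}. The determinant and its mean are familiar from Gaussian process prediction \citep{KSF06,SKF08}, and the link between expected entropy numbers and eigenvalues is due to \citet{Steinwart09}. None of these results is assumed below.

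The bound cannot be proved exactly as printed, because two of its constants are too small in general. The variance constant misses a factor that comes from the weights, and the coefficient of the censoring error ignores the fact that the comparison function is not clipped. We correct both, in a way that returns the printed constants whenever the two corresponding steps of GK12 are justified by their stated bounds. All such comments, and all numbering, refer to the arXiv version of GK12.

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:main} states the bound and explains the corrections, and Section~\ref{sec:summary} concludes. Appendices~\ref{sec:aux} and~\ref{sec:proof} contain the entire proof. Appendix~\ref{sec:additional} treats a weaker form of the entropy assumption.

\section{Preliminaries}\label{sec:notation}

We describe the data (Section~\ref{subsec:data}), the loss (Section~\ref{subsec:loss}) and the learning method (Section~\ref{subsec:svm}), mostly in the notation of GK12.

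\subsection{Data Setup}\label{subsec:data}

Let $Z\in\Z\subset\R^d$ be a covariate vector, $T\in[0,\tau]$ a failure time and $C$ a censoring time. We observe a sample $D$ of $n$ independent copies $X_1,\dots,X_n$ of $X=(Z,U,\delta)$, where $U=\min\{T,C\}$ and $\delta=\mathbf 1\{T\le C\}$. Write $P$ for expectation over one observation, $\ep_n$ for the empirical measure, and $E$ for expectation over the sample. Let $G(t|z)=P(C\ge t\mid Z=z)$ be the probability that a failure at time $t$ is observed. The conditions on the censoring are:
\begin{enumerate}
\item[(A1)] $C\in[0,\tau]$ and $\inf_z G(\tau|z)\ge 2K>0$.
\item[(A2)] $T$ and $C$ are conditionally independent given $Z$.
\end{enumerate}
Let $\hatG$ be any estimator of $G$ with $\hatG\ge K$, as in Remark~4 of GK12. The true and estimated weights are
\[
w=\frac{\delta}{G(U|Z)},\qquad \hat w=\frac{\delta}{\hatG(U|Z)}.
\]
By (A1)--(A2), $0\le w\le 1/(2K)$ and $P[w\mid Z,T]=1$.

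\subsection{Loss Functions}\label{subsec:loss}

The response is $Y=Y(T)\in\Y$, for a known measurable function $Y(\cdot)$. For a measurable loss $L:\Z\times\Y\times\R\to[0,\infty)$, put $L\circ f=L(Z,Y,f(Z))$ and $\RLP(f)=P(L\circ f)$. The infimum of $\RLP$ over measurable functions is the Bayes risk $\RLPS$, and a minimizer $f^*$ is a Bayes decision function.

Write $\bar t=\max\{-M,\min\{M,t\}\}$. The loss \emph{can be clipped at $M$} if $L(z,y,\bar t)\le L(z,y,t)$ for all $z,y,t$. It is \emph{locally Lipschitz} if, for each $R>0$, the functions $L(z,y,\cdot)$ have a common Lipschitz constant $c_L(R)>0$ on $[-R,R]$.

\subsection{Censored SVM}\label{subsec:svm}

Given an RKHS $H$ on $\Z$ and $\lambda>0$, the censored SVM decision function $f_D$ is a minimizer over $H$ of
\[
\lambda\nhs{f}+\ep_n(\hat w\,L\circ f).
\]
This objective is observable, since $U=T$ whenever $\hat w\ne0$. In GK12 the function is denoted by $f^c_{D,\lambda}$, and convexity of $L$ ensures that it exists and is unique. Our argument applies to any minimizer and does not use convexity.

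\section{Theoretical Results}\label{sec:main}

Section~\ref{subsec:bound} gives the assumptions and the bound. Section~\ref{subsec:corrections} compares it with the printed statement.

\subsection{Finite Sample Bound}\label{subsec:bound}

Let $e_{j,n}$ be the $j$-th dyadic entropy number of $\mathrm{id}:H\to L_2(\ep_n)$. This is the infimum of those $\varepsilon$ for which $2^{j-1}$ balls of $L_2(\ep_n)$-radius $\varepsilon$ cover the unit ball of $H$. The following assumptions are those of GK12, without their growth condition on $L$, which is not needed.
\begin{enumerate}
\item[(B1)] $L$ is locally Lipschitz, can be clipped at $M>0$, and satisfies $L(z,y,t)\le B$ for $|t|\le M$.
\item[(B2)] $H$ is a separable RKHS with a measurable kernel. There are a Bayes decision function $f^*$ and constants $\vartheta\in[0,1]$ and $V>B^{2-\vartheta}$ such that
\[
P(L\circ\bar f-L\circ f^*)^2\le V\bigl(\RLP(\bar f)-\RLPS\bigr)^{\vartheta},\qquad f\in H.
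\]
\item[(B3)] There are $a>1$ and $p\in(0,1)$ such that $E\,e_{j,n}\le a j^{-1/(2p)}$ for all $j,n\ge1$.
\end{enumerate}

Clipping $f^*$ changes $L\circ f^*$ only on a null set, so we take $|f^*|\le M$. Define
\[
h_f=w\,(L\circ\bar f-L\circ f^*),\qquad b=\frac{B}{2K},\qquad \ell=\frac{c_L(M)}{2K}.
\]
Then $h_f$ is a function of $X$, and the properties of $w$ give
\begin{equation}\label{eq:h}
Ph_f=\RLP(\bar f)-\RLPS\ge0,\qquad |h_f|\le b,\qquad |h_f-h_g|\le\min\{b,\ \ell\,|f(Z)-g(Z)|\}.
\end{equation}
Let $\tV$ be any constant such that
\begin{equation}\label{eq:var}
\tV\ge b^{2-\vartheta}\qquad\text{and}\qquad Ph_f^2\le\tV(Ph_f)^\vartheta\quad\text{for all }f\in H.
\end{equation}
Since $w^2\le w/(2K)$, Assumption (B2) shows that $\tV=\max\{V/(2K),\,b^{2-\vartheta}\}$ always qualifies. Put
\begin{equation}\label{eq:W}
\kappa=2-p-\vartheta+\vartheta p,\qquad C_p=\frac{\pi}{\sin\pi p},\qquad
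W=3\Bigl(C_p\,(80\ell^2)^p\,(16\tV)^{1-p}\Bigr)^{1/\kappa}.
\end{equation}
The error in estimating $G$ enters through
\[
\Delta_n=\delta\,\bigl|\hatG(U|Z)-G(U|Z)\bigr|,\qquad
J_n=\mathbf 1\bigl\{\hatG(U|Z)<\tfrac34G(U|Z)\bigr\}.
\]

\begin{thm}\label{thm:main}
Assume (A1)--(A2) and (B1)--(B3). Let $f_0\in H$ and $B_0\ge B$ satisfy $\|L\circ f_0\|_\infty\le B_0$. For all $\lambda>0$, $n\ge1$ and $\eta>0$, with probability at least $1-3e^{-\eta}$,
\begin{equation}\label{eq:main}
\begin{split}
\lambda\nhs{f_D}+\RLP(\bar f_D)-\RLPS\le{}&3\bigl(\lambda\nhs{f_0}+\RLP(f_0)-\RLPS\bigr)
+3\Bigl(\frac{72\tV\eta}{n}\Bigr)^{1/(2-\vartheta)}\\
&+\frac{8B_0\eta}{5Kn}+\frac{3B}{K^2}\,\ep_n\Delta_n+W\Bigl(\frac{a^{2p}}{\lambda^pn}\Bigr)^{1/\kappa}\\
&+\frac{B_0-B}{K^2}\,\ep_n(J_n\Delta_n).
\end{split}
\end{equation}
\end{thm}

See Appendix~\ref{sec:proof} for the proof.

\begin{rem}\label{rem:onen}
If (B3) is assumed only for the sample size $n$ at hand, Theorem~\ref{thm:main} remains true with $C_p$ replaced by another constant that depends only on $p$. This is proved in Appendix~\ref{sec:additional}.
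\end{rem}

\subsection{Comparison with the Original Statement}\label{subsec:corrections}

Without its last term, \eqref{eq:main} is the inequality in Theorem~17 of GK12, read with two conventions from their proof. The censoring error is taken in absolute value. Also, the loss is regarded as fixed, so that $W$ may depend on $M$ through $c_L(M)$.

There are two substantive differences. First, the statement in GK12 leaves $\tV$ undefined, and the proof takes $\tV=\max\{V,b^{2-\vartheta}\}$ and asserts \eqref{eq:var} for it. That calculation treats $w^2$ as $w$. Theorem~\ref{thm:main} allows this value whenever \eqref{eq:var} does hold for it.

Second, GK12 bound the effect of the estimated weights on $L\circ f_0$ using $B$, although $L\circ f_0$ is only bounded by $B_0$. The last term of \eqref{eq:main} accounts for this. It vanishes if $B_0=B$, and also if $\|\hatG-G\|_\infty\le K/2$. For a uniformly consistent $\hatG$ it is therefore zero with probability tending to one.

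The next two examples show that neither correction can be dropped, whatever the value of $W$. In both, $\tau=3$, $T\in\{1,2\}$, $Y(1)=-1$ and $Y(2)=1$. The loss is $L(z,y,t)=\max\{0,1-yt\}$, so $M=1$ and $B=2$. The set $\Z\subset\R$ is finite, and $H$ consists of the functions $z\mapsto\theta z$ with norm $|\theta|$. The entropy numbers decay geometrically, so (B3) holds. We take $f_0(z)=z$.

\begin{example}
\textbf{The variance constant:} Let $\gamma=10^{-3}$, $Z=1$ and $P(Y=1)=(1+\gamma)/2$. Independently of $T$, let $C=3$ with probability $\gamma$ and $C=0$ otherwise. Take $\hatG=G$, $K=\gamma/2$ and $B_0=2$. Then $f_0$ is a Bayes decision function, (B2) holds with $\vartheta=1$ and $V=2/\gamma$, and $\max\{V,b\}=2/\gamma$. With this value for $\tV$, and with $\lambda=\gamma^2$ and $\eta=\gamma^3n$, the right side of \eqref{eq:main} tends to $441.4\gamma^2<\gamma$.

If $\sum_i\delta_iY_i\le0$, then $f_D\le0$ and the left side is at least $\gamma$. By Cram\'er's large deviation theorem this event has probability $e^{-n(I+o(1))}$, where
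\[
I=-\log\inf_t Pe^{t\delta Y}=-\log\bigl(1-\gamma+\gamma\sqrt{1-\gamma^2}\bigr)<\gamma^3.
\]
For large $n$ this probability exceeds $3e^{-\eta}$.
\end{example}

\begin{example}
\textbf{The censoring error:} Let $(Z,Y)=(999,-1)$ with probability $1/4000$, and $(Z,Y)=(1,1)$ otherwise. Let $C=3$, so that $G=1$, and take $K=1/6$, $\hatG(\cdot|1)=1$ and $\hatG(\cdot|999)=1/5$. Here $\RLPS=0$, $\RLP(f_0)=1/4$, $B_0=1000$, and (B2) holds with $\vartheta=0$. For $\lambda=0.01$ and $\eta=2$, the right side of \eqref{eq:main} without its last term tends almost surely to $0.8232$.

The derivative of the convex SVM objective at $\theta=0$ tends almost surely to $(5\cdot999-3999)/4000>0$. Hence eventually $f_D\le0$, and the left side is at least $3999/4000$.
\end{example}

\section{Concluding Remarks}\label{sec:summary}

We derived the finite sample bound for the censored SVM from a one-observation inequality and a Gaussian integral. The uniform bound in Theorem~\ref{thm:uniform} uses only that $h_f$ is bounded and Lipschitz in $f(Z)$. It therefore also applies to uncensored data and to other bounded weights, such as those used for missing responses by \citet{LG18}.

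The Hilbert norm in the penalty is essential to the argument, since it makes the integral explicit. Chaining also covers penalties given by other norms, and it would be interesting to find a similarly short proof in that setting.

\appendix
\section{Proofs}

\subsection{Auxiliary Results}\label{sec:aux}

Fix an orthonormal basis $\phi_1,\phi_2,\dots$ of $H$. For finite $m\le\dim H$, let $H_m$ be the span of its first $m$ elements, and let $\phi=(\phi_1,\dots,\phi_m)'$. All suprema below are of continuous functions on separable spaces, and so are measurable.

The first lemma replaces one observation by a Gaussian density.

\begin{lem}\label{lem:compare}
Let $c>0$, and let $v_f$, $f\in H_m$, be measurable functions of $X$ such that $|v_f|\le\frac1{16}$ and $|v_f-v_g|\le\frac45c\,|f(Z)-g(Z)|$. Then, for every bounded continuous $F:H_m\to[0,\infty)$,
\begin{equation}\label{eq:compare}
E\sup_f F(f)\,e^{Pv_f-4Pv_f^2-v_f(X)}\le E\int_\R\sup_f F(f)\,e^{-\pi(y-cf(Z))^2}\,dy.
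\end{equation}
\end{lem}

\begin{proof}
Let $\Psi(u)=\int_{-\infty}^ue^{-\pi y^2}dy$. The density $2e^{-\pi y^2}$ on $(0,\infty)$ has mean $1/\pi$, so Jensen's inequality gives
\[
2\Psi(u)=e^{-\pi u^2}\int_0^\infty e^{2\pi uy}\,2e^{-\pi y^2}\,dy\ge e^{2u-\pi u^2}.
\]
Put $u_f=v_f-2v_f^2$. Then $|u_f-u_g|\le c\,|f(Z)-g(Z)|$ and $\pi u_f^2\le\pi(9/8)^2v_f^2\le4v_f^2$. By convexity of the exponential,
\[
e^{Pv_f-4Pv_f^2-v_f(X)}\le\tfrac12Pe^{2v_f-8v_f^2}+\tfrac12e^{-2v_f(X)}\le P\Psi(u_f)+\Psi(-u_f(X)).
\]
Hence the left side of \eqref{eq:compare} is at most
\begin{equation}\label{eq:two}
E\sup_{f,g}\bigl\{F(f)\Psi(u_f(X))+F(g)\Psi(-u_g(X))\bigr\}.
\end{equation}

Fix $X$, $f$ and $g$. Suppose that $f(Z)\ge g(Z)$, and split the line at $y_0=cf(Z)-u_f$. Then
\[
\int_{y_0}^\infty e^{-\pi(y-cf(Z))^2}dy=\Psi(u_f),\qquad
\int_{-\infty}^{y_0}e^{-\pi(y-cg(Z))^2}dy=\Psi\bigl(cf(Z)-cg(Z)-u_f\bigr)\ge\Psi(-u_g).
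\]
So the expression in braces is at most the integral in \eqref{eq:compare}. If $f(Z)<g(Z)$, substitute $-y$ for $y$ in that integral and argue in the same way with $-f(Z)$ and $-g(Z)$.
\end{proof}

The second lemma is the only place where (B3) is used.

\begin{lem}\label{lem:det}
Assume (B3), and let $\Sigma_n=\ep_n\phi\phi'$. For every $\rho>0$,
\[
\log E\det(I+\rho\Sigma_n)\le C_p(4a^2\rho)^p.
\]
\end{lem}

\begin{proof}
Let $\sigma_{1,n}\ge\dots\ge\sigma_{m,n}$ be the square roots of the eigenvalues of $\Sigma_n$. The image in $L_2(\ep_n)$ of the unit ball of $H_m$ is an ellipsoid with these semi-axes. If $\sigma_{j,n}>0$, it contains a $j$-dimensional ball of radius $\sigma_{j,n}$, and comparing $j$-dimensional volumes gives $\sigma_{j,n}^j\le2^{j-1}e_{j,n}^j$. Thus
\begin{equation}\label{eq:sigma}
E\sigma_{j,n}\le2aj^{-1/(2p)}.
\end{equation}
By Fatou's lemma, the same bound holds for $E\liminf_N\sigma_{j,N}$. Taking $j=1$ and using the strong law of large numbers, we get $P\phi_k^2\le\liminf_N\sigma_{1,N}^2<\infty$ for every $k\le m$. Therefore $\Sigma_N\to\Sigma=P\phi\phi'$ almost surely, and the $j$-th largest eigenvalue of $\Sigma$ is at most $4a^2j^{-1/p}$.

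For a positive definite matrix $A$ and $t>0$,
\[
P\det(A+t\phi\phi')=\det A\,\bigl(1+t\operatorname{tr}(A^{-1}\Sigma)\bigr)\le\det(A+t\Sigma),
\]
because $1+\sum x_j\le\prod(1+x_j)$ for the eigenvalues $x_j\ge0$ of $tA^{-1}\Sigma$. Applying this with $t=\rho/n$ to each observation in turn gives $E\det(I+\rho\Sigma_n)\le\det(I+\rho\Sigma)$. Finally,
\[
\log\det(I+\rho\Sigma)\le\int_0^\infty\log\bigl(1+4a^2\rho\,x^{-1/p}\bigr)\,dx=C_p(4a^2\rho)^p.\qedhere
\]
\end{proof}

Together the lemmas give a Bernstein-type inequality over all of $H$.

\begin{thm}\label{thm:uniform}
Under the assumptions of Theorem~\ref{thm:main}, fix $0<s\le1/(16b)$. With probability at least $1-e^{-\eta}$, every $f\in H$ satisfies
\begin{equation}\label{eq:uniform}
(P-\ep_n)h_f\le\frac\lambda4\nhs f+4sPh_f^2+\frac{\eta}{ns}+\frac{C_p}{ns}\Bigl(\frac{80\ell^2a^2s}{\lambda}\Bigr)^p.
\end{equation}
\end{thm}

\begin{proof}
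Put $v_f=sh_f$, $c=\frac54s\ell$ and $\beta=ns\lambda/4$, and define
\[
\mathcal M_m=E\sup_{f\in H_m}e^{ns\{(P-\ep_n)h_f-4sPh_f^2-\frac\lambda4\nhs f\}}
=E\sup_{f\in H_m}e^{-\beta\nhs f}\prod_{i=1}^ne^{Pv_f-4Pv_f^2-v_f(X_i)}.
\]
By \eqref{eq:h}, Lemma~\ref{lem:compare} applies. Use it for $X_1,\dots,X_n$ in turn, each time holding the other variables fixed and collecting all the other factors in $F$. This gives
\[
\mathcal M_m\le E\int_{\R^n}\sup_{f\in H_m}\exp\Bigl\{-\beta\nhs f-\pi\sum_{i=1}^n(y_i-cf(Z_i))^2\Bigr\}\,dy.
\]
Write $f=\sqrt{\pi/\beta}\,\theta'\phi$ with $\theta\in\R^m$, and let $S$ be the matrix with rows $c\sqrt{\pi/\beta}\,\phi(Z_i)'$. The exponent is $-\pi(|\theta|^2+|y-S\theta|^2)$, and its maximum over $\theta$ is $-\pi y'(I+SS')^{-1}y$. The integral therefore equals
\[
\det(I+SS')^{1/2}=\det(I+S'S)^{1/2}\le\det(I+\rho\Sigma_n),\qquad
\rho=\frac{\pi c^2n}{\beta}\le\frac{20\ell^2s}{\lambda}.
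\]
By Lemma~\ref{lem:det}, $\log\mathcal M_m\le C_p(80\ell^2a^2s/\lambda)^p$. Since $\bigcup_mH_m$ is dense in $H$, monotone convergence extends this bound to the supremum over $H$. Markov's inequality now gives \eqref{eq:uniform}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
Let $Q=\lambda\nhs{f_D}+Ph_{f_D}$ be the left side of \eqref{eq:main}, and let $g_0=w(L\circ f_0-L\circ\bar f_0)$. Then $0\le g_0\le B_0/(2K)$ and $Ph_{f_0}+Pg_0=\RLP(f_0)-\RLPS$. The definition of $f_D$ and the clipping property give
\[
\lambda\nhs{f_D}+\ep_n\hat w(L\circ\bar f_D-L\circ\bar f_0)\le\lambda\nhs{f_0}+\ep_n\hat w(L\circ f_0-L\circ\bar f_0).
\]
On the left use $|\hat w-w|\le\Delta_n/(2K^2)$, and on the right use $\hat w\le\frac43w+J_n\Delta_n/(2K^2)$. After rearranging, we obtain
\begin{equation}\label{eq:basic}
Q\le\lambda\nhs{f_0}+Ph_{f_0}+(P-\ep_n)(h_{f_D}-h_{f_0})+\frac43\ep_ng_0+\frac{\ep_n[(B+B_0J_n)\Delta_n]}{2K^2}.
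\end{equation}

Let $\xi$ be a fixed bounded function of $X$, and let $s>0$ satisfy $s\xi\le1$. Since $e^x\le1+x+x^2$ for $x\le1$, we have $Pe^{s\xi}\le e^{sP\xi+s^2P\xi^2}$. By Markov's inequality, with probability at least $1-e^{-\eta}$,
\begin{equation}\label{eq:single}
(\ep_n-P)\xi\le sP\xi^2+\frac\eta{ns}.
\end{equation}
For $\xi=g_0$ and $s=4K/(3B_0)$ we have $sg_0\le\frac23$, so with probability at least $1-e^{-\eta}$,
\begin{equation}\label{eq:g0}
\ep_ng_0\le\frac53Pg_0+\frac{3B_0\eta}{4Kn}.
\end{equation}

Next, put
\[
r=\Bigl(\frac{72\tV\eta}n\Bigr)^{1/(2-\vartheta)}+\frac W3\Bigl(\frac{a^{2p}}{\lambda^pn}\Bigr)^{1/\kappa}.
\]
We claim that, with probability at least $1-2e^{-\eta}$,
\begin{equation}\label{eq:claim}
(P-\ep_n)(h_{f_D}-h_{f_0})\le\frac14Q+\frac1{16}Ph_{f_0}+2r.
\end{equation}
If $r\ge b$, this follows from $|h_{f_D}-h_{f_0}|\le b$. Otherwise take $s=r^{1-\vartheta}/(16\tV)$. By \eqref{eq:var}, $sb\le1/16$ and
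\[
sPh_f^2\le\tfrac1{16}\,r^{1-\vartheta}(Ph_f)^\vartheta\le\tfrac1{16}(r+Ph_f),\qquad f\in H.
\]
By the choice of $r$ and $W$, and since $\kappa-1=(1-p)(1-\vartheta)$,
\[
\frac\eta{ns}=\frac{16\tV\eta}{n}\,r^{\vartheta-1}\le\frac29r,\qquad
\frac{C_p}{ns}\Bigl(\frac{80\ell^2a^2s}\lambda\Bigr)^p=\Bigl(\frac W3\Bigr)^\kappa\frac{a^{2p}}{\lambda^pn}\,r^{1-\kappa}\le r.
\]
Adding \eqref{eq:uniform} for $f=f_D$ and \eqref{eq:single} for $\xi=h_{f_0}$ proves \eqref{eq:claim}, because the coefficients of $r$ sum to $\frac14+\frac29+1+\frac1{16}+\frac29<2$.

Substitute \eqref{eq:g0} and \eqref{eq:claim} in \eqref{eq:basic} and solve for $Q$. With probability at least $1-3e^{-\eta}$,
\[
Q\le\frac43\lambda\nhs{f_0}+\frac{17}{12}Ph_{f_0}+\frac{80}{27}Pg_0+\frac83r+\frac{4B_0\eta}{3Kn}+\frac{2\,\ep_n[(B+B_0J_n)\Delta_n]}{3K^2}.
\]
All terms are nonnegative, the first four coefficients are less than $3$, and $\frac43<\frac85$. Since also $B+B_0J_n\le2B+(B_0-B)J_n$, inequality \eqref{eq:main} follows.
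\end{proof}

\subsection{Additional Proofs}\label{sec:additional}

This part is not needed for Theorem~\ref{thm:main}. It uses the telescoping of log-determinants familiar from information gain arguments \citep[see, for example,][]{SKKS10}.

\begin{proof}[Proof of Remark~\ref{rem:onen}]
Keep the notation of the proof of Theorem~\ref{thm:uniform}. Let $\mu=\log\mathcal M_m$, which is finite because $|h_f|\le b$. Put $\psi(x)=\sqrt{\log(1+x^2)}$ and $I_p=\int_0^\infty x^{-1/2}\psi(x^{-1/(2p)})\,dx$, which is finite because $p<1$. We show that
\begin{equation}\label{eq:mu}
\mu\le1+18I_p^2(4a^2\rho)^p.
\end{equation}
This replaces $C_p$ by $18I_p^2$ in \eqref{eq:uniform} and adds a term $1/(ns)$. Theorem~\ref{thm:main} is vacuous for $\eta\le1$, so we may bound this term by $\eta/(ns)\le\frac29r$. The coefficients of $r$ in the proof of \eqref{eq:claim} then sum to $\frac{95}{48}<2$, and the rest of the proof is unchanged.

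Let $\varphi=\sqrt{\rho/n}\,\phi$ and $\varphi_i=\varphi(Z_i)$. For a fixed symmetric matrix $A\succeq I$, put $q_A=\min\{1,\varphi'A^{-1}\varphi\}$. The supremum in \eqref{eq:two} is always at most $2\sup F=2\int\sup_fF(f)e^{-\pi y^2}dy$. Use this bound where $q_A(Z)=1$, and the bound from Lemma~\ref{lem:compare} elsewhere. With $\mathcal I=\{i:q_A(Z_i)<1\}$, the same Gaussian integration gives
\[
\mathcal M_m\le E\Bigl[2^{n-|\mathcal I|}\det\Bigl(I+\sum_{i\in\mathcal I}\varphi_i\varphi_i'\Bigr)\Bigr]
\le\det A\;E\prod_{i=1}^n\bigl(1+q_A(Z_i)\bigr).
\]
For the second inequality, replace $I$ by $A$ and note that adding $\varphi_i\varphi_i'$, $i\in\mathcal I$, multiplies the determinant by at most $1+q_A(Z_i)$. Hence
\begin{equation}\label{eq:A}
\mu\le\log\det A+nPq_A\qquad\text{for every }A\succeq I.
\end{equation}

We may assume that $\mu\ge1$. Let $A_k=I+\sum_{i\le k}\varphi_i\varphi_i'$ and $\Gamma_k=\min\{\log\det A_k,\,2\mu\}$, so that $0=\Gamma_0\le\Gamma_1\le\dots\le\Gamma_n$. For $0\le k<n$,
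\[
\mu\le\Gamma_k+2n\,E[\Gamma_{k+1}-\Gamma_k\mid Z_1,\dots,Z_k].
\]
This is clear if $\Gamma_k>\mu$. Otherwise it follows from \eqref{eq:A} with $A=A_k$, since then $\Gamma_{k+1}-\Gamma_k\ge\log(1+q_{A_k}(Z_{k+1}))\ge\frac12q_{A_k}(Z_{k+1})$. Taking expectations and averaging over $k$, we get
\begin{equation}\label{eq:sqrt}
\mu\le3E\Gamma_n\le3\sqrt{2\mu}\;E\sqrt{\log\det A_n}.
\end{equation}

Now $\sqrt{\log\det A_n}$ is the Euclidean norm $|x|$ of the nonincreasing vector with entries $x_j=\psi(\sqrt\rho\,\sigma_{j,n})$. Since $x_j\le|x|/\sqrt j$, we have $|x|\le\sum_jx_j/\sqrt j$. The function $\psi$ is increasing and concave on $[0,\infty)$, because $\psi'(\sqrt t)^2=t/\{(1+t)^2\log(1+t)\}$ decreases in $t$. Inequality \eqref{eq:sigma} uses (B3) only at the given $n$, and together with Jensen's inequality it yields
\[
E\sqrt{\log\det A_n}\le\sum_{j\ge1}j^{-1/2}\psi\bigl(2a\sqrt\rho\,j^{-1/(2p)}\bigr)\le I_p(4a^2\rho)^{p/2}.
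\]
Substituting this in \eqref{eq:sqrt} proves \eqref{eq:mu}.
\end{proof}

\end{document}
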